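# Barrier Hamiltonian Monte Carlo without involution checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barrier Hamiltonian Monte Carlo (BHMC) samples from a distribution on a convex set using the Hessian metric of a self-concordant barrier. Its implicit integrator may have no solution or several, so Noble, De Bortoli and Durmus verify each move by solving the scheme backwards. In this paper, we ask whether this "involution checking step" is imposed by the geometry, and show that it is not. We study the variational integrators obtained by averaging the metric along a chord with a quadrature rule, and determine exactly which ones are uniquely solvable for every barrier, step-size and momentum. The rule must have a concave density $w$ with $w(t)/(1-t)\to\infty$ as $t\to1$. Every rule with finitely many nodes therefore fails. The uniform rule gives a reversible symplectic diffeomorphism of the whole phase space, computed by one convex minimization. The resulting algorithm, global BHMC (g-BHMC), is unbiased and ergodic for every step-size. For a hyperbolic barrier of degree $m$ in dimension $d$, its version of order $2k$ samples exponential distributions in $\tilde O_k(md^{1+1/(k+1)})$ iterations from a warm start. The known bound for the Dikin walk with a general hyperbolic barrier is $\tilde O(md^2)$.

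## 1 Introduction

Many sampling problems in statistics and biology involve a distribution $\pi$ supported on a convex set $\mathsf M\subset\mathbb R^d$. A successful approach is to equip $\mathsf M$ with the Hessian of a self-concordant barrier and to run Riemannian Manifold Hamiltonian Monte Carlo (RMHMC) in this metric (Girolami & Calderhead, 2011; Lee & Vempala, 2018; Kook et al., 2022a).

The corresponding Hamiltonian is not separable, and its standard symplectic integrators are implicit. Noble et al. (2023) observed that these integrators are set-valued, so a numerical solver need not be reversible. Their algorithm n-BHMC solves each step a second time, backwards, and rejects the move unless it returns to its starting point. Their reversibility theorem covers a variant in which the step-size must lie below a state-dependent threshold. They leave open the analysis with a global step-size, as well as irreducibility.

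In this paper, we question the set-valuedness itself. *Is there a symplectic discretization of the barrier dynamics that has exactly one solution, whatever the barrier, the step-size and the momentum? If so, which discretizations have this property?* Our results are the following.

1. **A classification** (Theorem 2). Within a family of schemes indexed by quadrature rules, which contains the implicit midpoint method, we characterize those with at most one solution and those with exactly one. The Hessian structure is essential: no rule works for general metrics.
2. **An algorithm without a check** (Theorem 3). It is reversible and ergodic for every step-size.
3. **A mixing bound** (Theorem 4). For regular barriers with parameter $\nu$ and bounded higher derivatives, we approach the rate $\nu d$. Existing general analyses reach this rate under *strong* self-concordance, which already fails for the standard barrier of the Euclidean ball.

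Section 2 fixes the setting and Section 3 constructs g-BHMC. The results are stated in Section 4 and placed in the literature in Section 5. Complete proofs are in the appendix.

**Notation.** We identify $\mathrm T^\star\mathsf M$ with $\mathsf M\times\mathbb R^d$ and write $s(x,p)=(x,-p)$. Given $x,y$, we set $x_t=x+t(y-x)$. For a metric $\mathfrak g$, let $\|u\|_x^2=u^\top\mathfrak g(x)u$, with dual norm $\|\cdot\|_x^*$. For a symmetric multilinear form $T$, let $\|T\|_x=\sup_{\|u\|_x\le1}|T[u,\dots,u]|$. This equals its multilinear operator norm (Nesterov & Nemirovskii, 1994, Proposition 9.1.1). We write $|\cdot|$ for the Euclidean norm and
$$|u|_x=\inf\{1/t:\ t>0,\ x\pm tu\in\mathsf M\}.$$
Finally, $\|\mu-\mu'\|_{\rm TV}=\sup_A|\mu(A)-\mu'(A)|$, and $\mathrm{Gap}(\mathrm Q)=\inf_f\langle f,f-\mathrm Qf\rangle_\pi/\mathrm{Var}_\pi(f)$ for a $\pi$-reversible kernel $\mathrm Q$.

## 2 Setting and Background

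The target is $\mathrm d\pi\propto e^{-V}\mathrm dx$ on $\mathsf M$, where $V\in\mathrm C^2(\mathsf M)$ and $e^{-V}$ is integrable. We keep the two geometric assumptions of Noble et al. (2023).

**A1.** The set $\mathsf M\subset\mathbb R^d$ is non-empty, open, bounded and convex.

**A2.** The metric is $\mathfrak g=D^2\phi$, where $\phi$ is an $\alpha$-regular $\nu$-self-concordant barrier on $\mathsf M$.

### 2.1 Hamiltonian dynamics

Define
$$U=V+\tfrac12\log\det\mathfrak g,\qquad H_2(x,p)=\tfrac12\,p^\top\mathfrak g(x)^{-1}p,\qquad H=U+H_2 .$$
Under $\mathrm d\bar\pi\propto e^{-H}\mathrm dx\,\mathrm dp$, the position has law $\pi$ and the momentum has conditional law $\mathrm N(0,\mathfrak g(x))$. Hamilton's equations read
$$\dot x=\mathfrak g(x)^{-1}p,\qquad \dot p=\tfrac12D^3\phi(x)[\dot x,\dot x]-\nabla U(x).\tag{1}$$

### 2.2 Regular barriers

Assumption A2 means that $\alpha,\nu\ge1$, that $\phi\in\mathrm C^4(\mathsf M)$ is convex and tends to $+\infty$ at $\partial\mathsf M$, and that
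$$|D\phi(x)[u]|\le\sqrt\nu\,\|u\|_x,\qquad \|D^3\phi(x)\|_x\le2,\qquad |D^4\phi(x)[u,u,u,u]|\le\alpha(\alpha+1)\|u\|_x^2|u|_x^2 .$$
The last condition is due to Nesterov & Nemirovski (1998). Under A1 and A2, $\mathfrak g$ is positive definite and the following facts hold (Nesterov, 2003, Theorems 4.1.3, 4.1.5, 4.1.6 and 4.2.4).

**(F1)** If $x\in\mathsf M$ and $r=\|y-x\|_x<1$, then $y\in\mathsf M$ and $(1-r)^2\mathfrak g(x)\preceq\mathfrak g(y)\preceq(1-r)^{-2}\mathfrak g(x)$.

**(F2)** If $x\in\mathsf M$ and $y\in\overline{\mathsf M}$, then $\langle\nabla\phi(x),y-x\rangle\le\nu$.

**Example of hyperbolic barriers** (Güler, 1997). Let $\phi=-\log\mathcal P$, where $\mathcal P$ is a polynomial of degree $m$ that is positive on $\mathsf M$, zero on $\partial\mathsf M$, and real-rooted on every line meeting $\mathsf M$. Write $\mathcal P(x+tu)=\mathcal P(x)\prod_{i=1}^m(1+t\lambda_i)$. Then $\max_i|\lambda_i|\le|u|_x$ and
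$$D^j\phi(x)[u,\dots,u]=(j-1)!\,\textstyle\sum_i(-\lambda_i)^j .$$
Hence A2 holds with $\nu=m$ and $\alpha=2$, and $\|D^j\phi(x)\|_x\le(j-1)!$ for $j\ge2$. This covers polytopes with $m$ constraints, spectrahedra defined by $m\times m$ matrices, and intersections of $m/2$ ellipsoids.

## 3 The g-BHMC algorithm

### 3.1 Hamiltonian integrators of g-BHMC

**Chord integrators of $H_2$.** A *quadrature rule* is a finite signed Borel measure $w$ on $[0,1]$ of total mass one. It defines the discrete action
$$L_w(x,y)=\frac12\int_{[0,1]}\|y-x\|_{x_t}^2\,w(\mathrm dt),\qquad x,y\in\mathsf M .$$
For $h\neq0$, the associated variational integrator (Marsden & West, 2001) is the set-valued map
$$\mathrm G_h^w(x,p)=\{(y,q)\in\mathrm T^\star\mathsf M:\ hp=-\partial_xL_w(x,y),\ \ hq=\partial_yL_w(x,y)\}.\tag{2}$$
Several familiar updates have this form.

- The rule $\delta_{1/2}$ gives the implicit midpoint method used by Kook et al. (2022a).
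- The density $2(1-t)$ gives $y=x+h\mathfrak g(x)^{-1}p$, the move of the Dikin walk (Kannan & Narayanan, 2012).
- The density $2t$ gives $\nabla\phi(y)=\nabla\phi(x)+hp$, the move of the mirror Langevin algorithm (Zhang et al., 2020).

**The uniform rule.** We denote by $\mathrm G_h$ the scheme obtained when $w$ is the Lebesgue measure. Its action is $\frac12\langle\nabla\phi(y)-\nabla\phi(x),y-x\rangle$, the symmetrized Bregman divergence, and (2) becomes
$$\begin{aligned}2hp&=\mathfrak g(x)(y-x)+\nabla\phi(y)-\nabla\phi(x),\\ 2hq&=\mathfrak g(y)(y-x)+\nabla\phi(y)-\nabla\phi(x).\end{aligned}\tag{3}$$
The first line states that $y$ minimizes the strongly convex function
$$z\mapsto\phi(z)-\langle\nabla\phi(x)+2hp,\,z-x\rangle+\tfrac12\|z-x\|_x^2 ,\tag{4}$$
and the second line then gives $q$ explicitly.

**Integrators of $H$.** Let $\mathrm S_h(x,p)=(x,p-h\nabla U(x))$. We combine Strang splitting with the triple jump of Creutz & Gocksch (1989) and Yoshida (1990):
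$$\mathrm R_h^{(1)}=\mathrm S_{h/2}\circ\mathrm G_h\circ\mathrm S_{h/2},\qquad \mathrm R_h^{(k+1)}=\mathrm R^{(k)}_{a_kh}\circ\mathrm R^{(k)}_{(1-2a_k)h}\circ\mathrm R^{(k)}_{a_kh},$$
where $a_k=1/(2-2^{1/(2k+1)})$. One evaluation of $\mathrm R_h^{(k)}$ requires $3^{k-1}$ minimizations of the form (4).

**Numerical solution.** The function (4) is self-concordant. By convexity of $\phi$, its value at $x$ exceeds its minimum by at most $2(\|hp\|_x^*)^2$. The damped Newton method started at $x$ therefore reaches Newton decrement $\eta\le1/4$ within
$$O\big(1+(\|hp\|_x^*)^2+\log\log(1/\eta)\big)$$
steps, and its output $\hat y$ satisfies $\|\hat y-y\|_x\le2\eta$ (Nesterov, 2003, Section 4.1.5). The solver thus converges on every input, with a certified error. Our theorems concern exact minimizers.

### 3.2 Steps of the algorithm

Fix $h\ne0$ and $k\ge1$. One iteration of g-BHMC from $x\in\mathsf M$ proceeds as follows.

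> **Step 1.** Draw $p\sim\mathrm N(0,\mathfrak g(x))$.
>
> **Step 2.** Compute $(y,q)=\mathrm R_h^{(k)}(x,p)$.
>
> **Step 3.** Move to $y$ with probability $1\wedge\exp[H(x,p)-H(y,q)]$. Otherwise stay at $x$.

We denote the resulting kernel on $\mathsf M$ by $\mathrm Q$. The algorithm has no feasibility test and no backward solve.

### 3.3 Where the need for a check comes from

The integrator of $H_2$ in n-BHMC is the generalized leapfrog scheme
$$\hat p=p-\tfrac h2\partial_xH_2(x,\hat p),\qquad y=x+\tfrac h2\big(\mathfrak g(x)^{-1}+\mathfrak g(y)^{-1}\big)\hat p,\qquad q=\hat p-\tfrac h2\partial_xH_2(y,\hat p).\tag{5}$$
Noble et al. (2023) also include a check in their continuous-time algorithm, to guard against explosion of (1). The next result locates the difficulty in the discretization.

**Proposition 1.** *Assume A1 and A2.*

*(a) For $\bar\pi$-almost every initial condition, the solution of (1) exists for all positive times.*

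*(b) For every $x\in\mathsf M$ and $h\ne0$, the momenta $p$ for which (5) has a solution with $y\in\mathsf M$ form a bounded set. The same holds for the implicit midpoint method.*

Both standard schemes thus fail with positive probability, for every barrier and however small $h$ is. Noble et al. (2023) exhibited such a failure on the half-line with $\mathfrak g(x)=1/x^2$. In that example, with $a=hxp$, the exact flow of $H_2$ gives $y=xe^a$, and (3) gives $y=x(a+\sqrt{1+a^2})$. Both are feasible for every $a\in\mathbb R$.

## 4 Theoretical results

### 4.1 From set-valued to global integrators

We call a quadrature rule $w$ *single-valued* if $\mathrm G_h^w(x,p)$ has at most one element for every dimension, every $(\mathsf M,\phi)$ satisfying A1 and A2, every $h\ne0$ and every $(x,p)$. We call it *global* if this set always has exactly one element.

**Theorem 2.** *Let $w$ be a quadrature rule.*

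*(a) The rule is single-valued if and only if it has a Lebesgue density, also denoted by $w$, that is non-negative and concave on $(0,1)$.*

*(b) The rule is global if and only if, in addition, $w(t)/(1-t)\to\infty$ as $t\uparrow1$.*

*(c) Assume A1 and A2. If $w$ is global and invariant under $t\mapsto1-t$, then for every $h\neq0$ the map $\mathrm G_h^w$ is a symplectic $\mathrm C^1$-diffeomorphism of $\mathrm T^\star\mathsf M$, and*
$$s\circ\mathrm G_h^w\circ s=\mathrm G_{-h}^w=(\mathrm G_h^w)^{-1}.\tag{6}$$

*(d) If arbitrary $\mathrm C^2$ metrics are allowed in place of A2, no rule is single-valued.*

The midpoint, trapezoidal, Simpson and Gauss rules are all excluded by (a), although a particular barrier may admit more rules. The uniform rule satisfies (c). The $\mathrm{Beta}(a,a)$ law is global exactly when $1\le a<2$.

*Sketch of proof.* The Jacobian of $y\mapsto-\partial_xL_w(x,y)$ involves two derivatives of the metric. In dimension one it is a linear functional of the metric along the chord. Injectivity for all barriers forces this functional to be positive, which is equivalent to concavity of $w$. Conversely, for concave $w$ and a Hessian metric in any dimension, the Jacobian is an average of the matrices $\mathfrak g(x_t)$. The condition in (b) decides whether the blow-up of the barrier makes the map proper. See Appendix C.

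### 4.2 Reversibility and ergodicity

**Theorem 3.** *Assume A1 and A2, and let $h\ne0$ be arbitrary.*

*(a) For every $k\ge1$, the kernel $\mathrm Q$ is reversible with respect to $\pi$.*

*(b) For $k=1$, we have $\|\mathrm Q^n(x,\cdot)-\pi\|_{\rm TV}\to0$ for every $x\in\mathsf M$.*

*(c) For $k=1$, if $V$ is convex and $\sup_x\|\nabla V(x)\|_x^*<\infty$, then $\mathrm{Gap}(\mathrm Q)>0$.*

### 4.3 Mixing time

Quantitative bounds require more derivatives. We fix $k\ge1$.

**A3.** The functions $\phi$ and $V$ are $\mathrm C^{2k+5}$, and $V$ is convex. There are $K,\Lambda_0\ge0$ such that, for all $x\in\mathsf M$,
$$\|D^j\phi(x)\|_x\le K\quad(3\le j\le2k+5),\qquad\|D^jV(x)\|_x\le\Lambda_0\quad(2\le j\le2k+3).$$

**Theorem 4.** *Assume A1, A2 and A3. There are $c_0,C>0$, depending only on $(k,K)$, such that the following holds with $h=c_0\Lambda^{-(k+2)/(2k+2)}$.*

*(a) If $\sup_x\|\nabla V(x)\|_x^*\le\Lambda_0$ and $\Lambda=\Lambda_0+d$, then*
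$$1/\mathrm{Gap}(\mathrm Q)\le C\alpha\nu\Lambda^{1+1/(k+1)}.$$

*(b) With no assumption on $\nabla V$, let $\mu\le\omega\pi$ be an initial law, let $\varepsilon\in(0,1/2)$, and set $\Lambda=\Lambda_0+4d+4\log(2\omega/\varepsilon)$. The lazy kernel $\bar{\mathrm Q}=(\mathrm{Id}+\mathrm Q)/2$ satisfies $\|\mu\bar{\mathrm Q}^n-\pi\|_{\rm TV}\le\varepsilon$ whenever*
$$n\ge C\alpha\nu\Lambda^{1+1/(k+1)}\log(2\omega/\varepsilon).$$

For a hyperbolic barrier and any linear $V$, we may take $K=(2k+4)!$ and $\Lambda_0=0$. This gives the bound announced in the abstract, with no dependence on the size of $\nabla V$ or on the shape of $\mathsf M$.

*Sketch of proof.* After dividing $H$ by $\Lambda$ and $p$ by $\sqrt\Lambda$, the integrator has derivatives bounded independently of $d$. The leading energy error is odd in the momentum, so Gaussian concentration makes it small. A Gaussian integration by parts shows that proposals from points at distance of order $h$ overlap. Regularity compares the local norm with the cross-ratio distance, and a conductance argument concludes. See Appendices D and F.

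**Comparison with known rates.** For discretized RMHMC and exponential targets on polytopes, Kook et al. (2022b) prove a bound of $\tilde O(md^3)$ iterations, and $\tilde O(md^{7/6})$ for the exact flow. Theorem 4 gives $\tilde O(md^{3/2})$ for $k=1$ and $\tilde O(md^{8/7})$ for $k=6$, for every hyperbolic barrier.

The Dikin walk attains $\tilde O(md)$ for barriers of this class that are strongly self-concordant (Chen & Kook, 2026). This property bounds the *Frobenius* norm of $\mathfrak g^{-1/2}D\mathfrak g[u]\mathfrak g^{-1/2}$ by $2\|u\|_x$. For $-\log(1-|x|^2)$ that norm can be of order $\sqrt d\,\|u\|_x$. The general remedy is to multiply the barrier by $d$, which leads to $\tilde O(md^2)$ (Narayanan, 2016; Kook & Vempala, 2024). Theorem 4 removes all but an arbitrarily small power of this extra factor $d$.

## 5 Related work

**Enforcing reversibility.** The backward check goes back to Zappa et al. (2018). It was brought to barrier metrics by Noble et al. (2023) and, independently, to general non-separable Hamiltonians by Lelièvre et al. (2023). These works start from a scheme that may be ill-posed and discard its failures. Theorem 2(d) shows that our alternative does not extend to the generality of the latter work.

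**Divergences as discrete actions.** Leok & Zhang (2017) proposed reading divergence functions as discrete Lagrangians and studied their local accuracy on Hessian manifolds. The skewed Jensen divergences that appear in Appendix C were studied by Zhang (2004). Convexity has been used to solve implicit schemes for separable Hamiltonians, for instance by Maddison et al. (2018). To our knowledge, neither the classification in Theorem 2 nor a globally defined symplectic discretization of BHMC has appeared before.

**Sampling with barriers.** Sharper results exist for particular barriers. Gu et al. (2026) sample uniformly from a polytope in $\tilde O(m)$ iterations by a different method, and Gu et al. (2024) state a bound of order $md$ for spectrahedra. We claim no improvement over these two results. Our analysis follows the conductance framework of Narayanan (2016) and Laddha et al. (2020). The idea of compensating a change of position by a change of momentum is taken from Lee & Vempala (2018). The role of an odd leading error term is familiar from Roberts & Rosenthal (1998).

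## 6 Discussion

For Hessian barrier metrics, the involution check can be avoided by choosing the discretization appropriately. Among chord integrators, concavity of the quadrature rule and its behaviour at the endpoint decide well-posedness. Two questions are left open. We have not quantified how a finite Newton tolerance perturbs the invariant law, and we do not know whether the exponents in Theorem 4 are optimal. We also make no claim about practical running times, since the constants grow with $k$ and we report no experiments.

## Organisation of the supplementary

Appendix A states the external results we use. Appendices B and C prove Proposition 1 and Theorem 2. Appendix D proves a conductance bound, which is used in the proofs of Theorem 3 (Appendix E) and Theorem 4 (Appendix F).

## A Useful facts

**(F3) Gaussian calculus.** Let $\xi\sim\mathrm N(0,\mathrm I_d)$. If $f$ is $\ell$-Lipschitz, then $\mathrm{Var}f(\xi)\le\ell^2$. For a compactly supported $\mathrm C^1$ vector field $z$, set $\mathcal Dz=\langle\xi,z\rangle-\operatorname{div}z$. Integration by parts gives, for $f\in\mathrm C^1$,
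$$\mathbb E\langle z,\nabla f\rangle=\mathbb E[f\,\mathcal Dz],\qquad\mathbb E[(\mathcal Dz)^2]=\mathbb E|z|^2+\mathbb E\operatorname{Tr}[(Dz)^2].$$

**(F4) Isoperimetry** (Lovász & Vempala, 2007, Theorem 2.5). If $a,x,y,b$ lie in this order on a line with $a,b\in\partial\mathsf M$, the cross-ratio distance is
$$d_{\mathsf M}(x,y)=\frac{|x-y|\,|a-b|}{|a-x|\,|y-b|}\ \ge\ \frac{|x-y|}{\min(|x-a|,|x-b|)}=|y-x|_x .$$
Let $\pi'$ be a log-concave law on a convex set $\mathsf M'\subset\mathsf M$, and let $S_1,S_2,S_3$ be a measurable partition of $\mathsf M'$. Then $\pi'(S_3)\ge d_{\mathsf M}(S_1,S_2)\,\pi'(S_1)\pi'(S_2)$. The cited theorem gives this with $d_{\mathsf M'}$, which is at least $d_{\mathsf M}$.

**(F5) Conductance.** For a $\pi$-reversible kernel $\mathrm Q$ and $\sigma\in[0,1/2)$, let
$$\Phi_\sigma=\inf_{\sigma<\pi(A)\le1/2}\frac{\int_A\mathrm Q(x,A^c)\,\mathrm d\pi(x)}{\pi(A)-\sigma}.$$
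Then $\mathrm{Gap}(\mathrm Q)\ge\Phi_0^2/8$ (Lawler & Sokal, 1988). If $\sigma>0$ and $\mu\le\omega\pi$, the lazy kernel satisfies $\|\mu\bar{\mathrm Q}^n-\pi\|_{\rm TV}\le\omega\sigma+\omega(1-\Phi_\sigma^2/8)^n$ (Lovász & Simonovits, 1993).

**(F6) Order of compositions** (Hairer et al., 2006, Sections II.3 and II.4). A consistent one-step method with $\Psi_{-t}=\Psi_t^{-1}$ has order at least two. If it has order $2k$, its triple jump with coefficient $a_k$ has the same symmetry and order at least $2k+2$.

## B Proof of Proposition 1

(a) We use an averaging argument in the spirit of Aizenman (1978). The vector field in (1) is $\mathrm C^1$. Let $(x(t),p(t))$ be the solution and $T$ its forward existence time. On $\{T>t\}$ the flow at time $t$ is injective and preserves both volume and $H$. Hence
$$\int_{\{T>t\}}\|p(t)\|_{x(t)}^*\,\mathrm d\bar\pi\le\int\|p\|_x^*\,\mathrm d\bar\pi\le\sqrt d .$$
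By Tonelli's theorem, almost surely $\int_0^{T\wedge n}\|p(t)\|^*_{x(t)}\mathrm dt<\infty$ for all $n\in\mathbb N$. Since $|\frac{\mathrm d}{\mathrm dt}\phi(x(t))|\le\sqrt\nu\,\|p(t)\|^*_{x(t)}$, the position remains in a compact sublevel set of $\phi$ on $[0,T\wedge n)$. Conservation of $H$ then bounds the momentum. Thus $T>n$ for all $n$.

(b) Let $R=\sup_{y\in\mathsf M}\|y-x\|_x<\infty$. Since $0\prec(\mathfrak g(x)^{-1}+\mathfrak g(y)^{-1})^{-1}\preceq\mathfrak g(x)$, the second equation of (5) gives $\|h\hat p\|_x^*\le2R$. Self-concordance gives $\|\partial_xH_2(x,\hat p)\|_x^*\le(\|\hat p\|_x^*)^2$. The first equation then gives $\|hp\|_x^*\le2R+2R^2$.

For the midpoint method, $hp=\mathfrak g(x_{1/2})(y-x)-\frac14D^3\phi(x_{1/2})[y-x,y-x]$. This is bounded because $x_{1/2}$ lies in the compact set $(x+\overline{\mathsf M})/2\subset\mathsf M$. ∎

## C Proof of Theorem 2

Set $P_w=-\partial_xL_w$, a $\mathrm C^1$ map on $\mathsf M\times\mathsf M$. The rule $w$ is single-valued if and only if $P_w(x,\cdot):\mathsf M\to\mathbb R^d$ is always injective. It is global if and only if this map is always bijective.

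Let $\Gamma(\tau,t)=\min(\tau,t)(1-\max(\tau,t))$ be the Green function of $[0,1]$, so that
$$F(\tau)=(1-\tau)F(0)+\tau F(1)-\int_0^1\Gamma(\tau,t)\,F''(\mathrm dt).\tag{7}$$
This holds for $F\in\mathrm C^2([0,1])$, and also for continuous concave $F$, where $F''$ is a measure on $(0,1)$. Define the tent densities
$$w_\tau(t)=\frac{2\Gamma(\tau,t)}{\tau(1-\tau)}=2\min\Big(\frac t\tau,\frac{1-t}{1-\tau}\Big),\qquad w_0(t)=2(1-t),\qquad w_1(t)=2t .$$
Each has mass one, and $\tau\mapsto w_\tau$ is continuous from $[0,1]$ to $L^1$.

**Lemma 5.** *The non-negative concave probability densities on $(0,1)$ are exactly the mixtures $w=\int w_\tau\,\rho(\mathrm d\tau)$, with $\rho$ a probability measure on $[0,1]$. For such a mixture,*
$$\lim_{t\uparrow1}\frac{w(t)}{1-t}=2\int\frac{\rho(\mathrm d\tau)}{1-\tau}\in(0,\infty],\tag{8}$$
$$P_w(x,y)=\int\!\!\int_0^1\mathfrak g(x_{r\tau})(y-x)\,\mathrm dr\,\rho(\mathrm d\tau),\qquad\partial_yP_w(x,y)=\int\mathfrak g(x_\tau)\,\rho(\mathrm d\tau).\tag{9}$$

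*Proof.* Mixtures of tents are concave. Conversely, a non-negative concave $w$ extends continuously to $[0,1]$. Formula (7) writes it as a mixture with
$$2\rho=w(0)\delta_0+w(1)\delta_1-\tau(1-\tau)\,w''(\mathrm d\tau)\ \ge0 .$$
Integrating in $t$ shows that $\rho$ has mass one. Identity (8) follows from monotone convergence.

For $0<\tau<1$, apply (7) to $F(t)=\phi(x_t)$, whose second derivative is $\|y-x\|_{x_t}^2$. We obtain
$$L_{w_\tau}(x,y)=\frac{(1-\tau)\phi(x)+\tau\phi(y)-\phi(x_\tau)}{\tau(1-\tau)},\qquad P_{w_\tau}(x,y)=\frac{\nabla\phi(x_\tau)-\nabla\phi(x)}{\tau}.$$
This proves (9) for $\rho=\delta_\tau$. Both $P_w(x,y)$ and $\partial_yP_w(x,y)$ are integrals of continuous functions of $t$ against $w$. The formulas therefore extend to $\tau\in\{0,1\}$ by continuity, and to mixtures by Fubini's theorem. ∎

**Sufficiency in (a).** By (9), $\partial_yP_w$ is symmetric positive definite. Since $\mathsf M$ is convex, $P_w(x,\cdot)$ is strictly monotone, hence injective.

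**Necessity in (a).** Let $w$ be single-valued.

*Step 1: test barriers.* Take $\mathsf M=(-1,2)$ and $\phi_0(x)=-\log(1+x)-\log(2-x)$. Let $\gamma$ be smooth and positive on $[0,1]$, and extend it to a smooth positive function on $[-1,2]$. For $\eta>0$, choose $\psi$ with $\psi''=\gamma+\eta\phi_0''$.

Write $\varrho$ for the distance to $\partial\mathsf M$. Then $\psi\to\infty$ at $\partial\mathsf M$, $\psi''\ge\eta\varrho^{-2}$, and $\psi^{(j)}=O(\varrho^{-j})$ for $j=1,3,4$. Also $|u|_x=|u|/\varrho(x)$. For $N$ large, $\phi=N\psi$ therefore satisfies $|\phi'''|\le2(\phi'')^{3/2}$, and A2 holds for some finite $\alpha$ and $\nu$.

*Step 2: a positive functional.* The map $P_w(0,\cdot)$ is injective on an interval, and its derivative at $0$ is $\phi''(0)>0$. It is thus increasing, so $\partial_yP_w(0,1)\ge0$. Differentiating $L_w=\frac12(y-x)^2\int\mathfrak g(x_t)\,w(\mathrm dt)$ gives
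$$\partial_yP_w(0,1)=\int\Big[\mathfrak g-(1-2t)\mathfrak g'-\tfrac12t(1-t)\mathfrak g''\Big]\mathrm dw=\mathcal L(\mathfrak g),$$
where
$$\mathcal L(\gamma)=-\frac12\int\big(t(1-t)\gamma(t)\big)''\,w(\mathrm dt).$$
Hence $\mathcal L(\gamma)+\eta\mathcal L(\phi_0'')\ge0$. Letting $\eta\to0$, we get $\mathcal L(\gamma)\ge0$ for every smooth positive $\gamma$. Since $\mathcal L(1)=1$, it follows that $|\mathcal L(\gamma)|\le\sup_{[0,1]}|\gamma|$ for every smooth $\gamma$. By the Riesz representation theorem, $\mathcal L(\gamma)=\int\gamma\,\mathrm d\rho$ for a probability measure $\rho$ on $[0,1]$.

*Step 3: identification of $w$.* Let $f$ be a polynomial, and let $F$ solve $F''=-2f$ with $F(0)=F(1)=0$. Then $\gamma(\tau)=F(\tau)/(\tau(1-\tau))$ is a polynomial. By (7) and continuity, $\gamma(\tau)=\int_0^1w_\tau f\,\mathrm dt$ for all $\tau\in[0,1]$. Therefore
$$\int f\,\mathrm dw=\mathcal L(\gamma)=\int\!\!\int_0^1w_\tau(t)f(t)\,\mathrm dt\,\rho(\mathrm d\tau).$$
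Polynomials determine finite signed measures on $[0,1]$, so $w$ is a mixture of tents. Lemma 5 concludes.

**Proof of (b).** By (a) and (8), it suffices to show that a mixture of tents is global if and only if $I=\int(1-\tau)^{-1}\rho(\mathrm d\tau)$ is infinite.

Suppose $I=\infty$. Let $y_n\in\mathsf M$ converge to $\bar y\in\partial\mathsf M$, and put $\bar x_t=x+t(\bar y-x)\in\mathsf M$ for $t<1$. Since $\bar y\notin\mathsf M$, (F1) gives $\|\bar y-\bar x_t\|_{\bar x_t}\ge1$, that is, $\|\bar y-x\|_{\bar x_t}\ge1/(1-t)$. By (9) and Fatou's lemma,
$$\liminf_n\,\langle P_w(x,y_n),y_n-x\rangle\ge\int\!\!\int_0^1\frac{\mathrm dr}{(1-r\tau)^2}\,\rho(\mathrm d\tau)=I=\infty .$$
As $\mathsf M$ is bounded, $|P_w(x,y_n)|\to\infty$. The image of $P_w(x,\cdot)$ is therefore closed. It is open by (9), so it equals $\mathbb R^d$.

Suppose $I<\infty$. Take $\mathsf M=(-1,1)$ and $\phi(x)=-\log(1-x^2)$, so that $\mathfrak g(x)\le2(1-|x|)^{-2}$. Then (9) gives $|P_w(0,y)|\le2I$ for all $y$, and $w$ is not global.

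**Proof of (c).** By (b) and (9), $\Theta(x,y)=(x,P_w(x,y)/h)$ is a $\mathrm C^1$-diffeomorphism from $\mathsf M\times\mathsf M$ onto $\mathrm T^\star\mathsf M$. The symmetry of $w$ gives $L_w(x,y)=L_w(y,x)$, so the second equation in (2) reads $hq=-P_w(y,x)$. Hence
$$s\circ\mathrm G_h^w=\Theta\circ\Sigma\circ\Theta^{-1},\qquad\Sigma(x,y)=(y,x).$$
Thus $s\circ\mathrm G_h^w$ is an involutive diffeomorphism. The identity $s\circ\mathrm G_h^w\circ s=\mathrm G_{-h}^w$ is immediate from (2), and (6) follows. Finally, (2) says that $q\cdot\mathrm dy-p\cdot\mathrm dx=\mathrm dL_w/h$. Taking the exterior derivative gives $\mathrm dq\wedge\mathrm dy=\mathrm dp\wedge\mathrm dx$.

**Proof of (d).** By (a), we may assume that $w$ is a mixture of tents, so $b=\int t(1-t)\,\mathrm dw>0$. On the unit disc, take $\phi=-\log(1-|x|^2)$ and the metric $D^2\phi(x)+N\langle x,e_2\rangle^2e_1e_1^\top$. At $x=0$ and $y=re_1$, the added term contributes $-Nbr^2e_2e_2^\top$ to $\partial_yP_w$. For large $N$, the Jacobian determinant of $P_w(0,\cdot)$ is thus positive at $0$ and negative at $e_1/2$. An injective continuous map from a connected open subset of $\mathbb R^2$ to $\mathbb R^2$ has constant local degree, so this map is not injective. ∎

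## D Conductance for regular barriers

The first lemma bounds the symmetry parameter of Laddha et al. (2020). It is in the spirit of the long-step estimates of Nesterov & Nemirovski (1998).

**Lemma 6.** *Under A1 and A2, $\|u\|_x^2\le6\alpha\nu\,|u|_x^2$ for all $x\in\mathsf M$ and $u\in\mathbb R^d$.*

*Proof.* Assume $|u|_x=1$, so that $x\pm u\in\overline{\mathsf M}$. Let $f(t)=\phi(x+tu)$, $\beta=3\alpha$ and $b(t)=f''(t)+f''(-t)$. For $|t|\le1/\beta\le1/3$ we have $|u|_{x+tu}\le2$. Regularity then gives $b''\ge-4\alpha(\alpha+1)b\ge-\beta^2b$.

On $[0,1/\beta]$, the function $b'\cos\beta t+\beta b\sin\beta t$ vanishes at $0$ and has derivative $(b''+\beta^2b)\cos\beta t\ge0$. Hence $b/\cos\beta t$ is non-decreasing, and
$$f'(1/\beta)-f'(-1/\beta)=\int_0^{1/\beta}b\,\mathrm dt\ge\frac{2\sin1}{\beta}\|u\|_x^2 .$$
By (F2), the left side is at most $2\nu/(1-1/\beta)\le3\nu$. The claim follows because $9/(2\sin1)<6$. ∎

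**Lemma 7.** *Assume A1 and A2, and let $V$ be convex. Let $\mathrm Q$ be $\pi$-reversible, $\sigma\in[0,1/4]$ and $r,\kappa\in(0,1]$. Let $\mathsf M'\subset\mathsf M$ be convex with $\pi(\mathsf M')\ge1-\sigma$. Suppose that*
$$\|\mathrm Q(x,\cdot)-\mathrm Q(y,\cdot)\|_{\rm TV}\le1-\kappa\qquad\text{for all }x,y\in\mathsf M'\text{ with }\|y-x\|_x\le r .$$
*Then $\Phi_\sigma\ge\kappa\delta/64$, where $\delta=r/\sqrt{6\alpha\nu}$.*

*Proof.* Let $\sigma<\pi(A)\le1/2$ and $J=(2/\kappa)\int_A\mathrm Q(x,A^c)\,\mathrm d\pi$. Define
$$S_1=\{x\in\mathsf M'\cap A:\mathrm Q(x,A^c)<\kappa/2\},\qquad S_2=\{y\in\mathsf M'\setminus A:\mathrm Q(y,A)<\kappa/2\},$$
and $S_3=\mathsf M'\setminus(S_1\cup S_2)$. For $x\in S_1$ and $y\in S_2$, the hypothesis forces $\|y-x\|_x>r$. Lemma 6 and (F4) then give $d_{\mathsf M}(S_1,S_2)\ge\delta$. By Markov's inequality and reversibility, $\pi(S_3\cap A)\le J$ and $\pi(S_3\setminus A)\le J$.

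If $2J\ge\pi(A)-\sigma$, the required bound holds for $A$. Otherwise $\pi(S_1)\ge(\pi(A)-\sigma)/2$ and $\pi(S_2)\ge(1/2-\sigma)/2\ge1/8$. Applying (F4) to $\pi(\cdot\mid\mathsf M')$ yields $2J\ge\pi(S_3)\ge\delta(\pi(A)-\sigma)/16$, which is the claim. ∎

## E Proof of Theorem 3

(a) The maps $\mathrm S_h$ and $\mathrm G_h$ are volume-preserving diffeomorphisms of $\mathrm T^\star\mathsf M$ satisfying (6). Palindromic compositions inherit these properties. Hence $\iota=s\circ\mathrm R_h^{(k)}$ is a volume-preserving involution, and it preserves the measure $\min(e^{-H},e^{-H\circ\iota})\,\mathrm dx\,\mathrm dp$. Since $H\circ s=H$, this measure describes the accepted moves at stationarity, up to normalization. The map $\iota$ exchanges their initial and final positions. Rejections contribute only to the diagonal, so $\pi(\mathrm dx)\mathrm Q(x,\mathrm dy)$ is symmetric.

(b) Write $P$ for $P_w$ with the uniform rule. For $k=1$, the map $p\mapsto y$ is a diffeomorphism from $\mathbb R^d$ onto $\mathsf M$, and
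$$p=P(x,y)/h+\tfrac h2\nabla U(x),\qquad q=-P(y,x)/h-\tfrac h2\nabla U(y).$$
The accepted moves from $x$ therefore have the density
$$\frac{\det\big((\mathfrak g(x)+\mathfrak g(y))/(2|h|)\big)}{(2\pi)^{d/2}\sqrt{\det\mathfrak g(x)}}\;e^{-H_2(x,p)}\big(1\wedge e^{H(x,p)-H(y,q)}\big),\tag{10}$$
which is positive on all of $\mathsf M$. So $\mathrm Q$ is $\pi$-irreducible and aperiodic. A $\pi$-invariant kernel with these properties converges in total variation from $\pi$-almost every point (Tierney, 1994, Theorem 1). From an arbitrary point, the chain waits for a geometric time and then jumps to a point with an absolutely continuous law. Convergence thus holds from every point.

(c) Self-concordance gives $\|\nabla U(x)\|_x^*\le\|\nabla V(x)\|_x^*+d$, which is bounded. If $\|y-x\|_x\le1/2$, then (F1) bounds $\|p\|_x^*$, $\|q\|_y^*$ and $|U(y)-U(x)|$ uniformly in $x$ and $y$. Hence (10) is at least $c\sqrt{\det\mathfrak g(x)}$ on this ellipsoid, for some $c>0$ independent of $x$.

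Now let $\|x'-x\|_x\le1/8$. By (F1), both $\mathrm Q(x,\cdot)$ and $\mathrm Q(x',\cdot)$ dominate $c(7/8)^d\sqrt{\det\mathfrak g(x)}\,\mathrm dy$ on $\{\|y-x\|_x\le1/8\}$. This measure has a positive mass $\kappa$ that does not depend on $x$. Lemma 7 with $\sigma=0$, together with (F5), concludes. ∎

## F Proof of Theorem 4

In this appendix, $C$ denotes constants depending only on $(k,K)$. The main step is the following overlap estimate.

**Proposition 8.** *Assume A1, A2 and A3. There are $c_0,c_1\in(0,1/8)$, depending only on $(k,K)$, with the following property. Let $\Lambda\ge\max(d,\Lambda_0)$ and $h=c_0\Lambda^{-(k+2)/(2k+2)}$. If $\|\nabla V(o)\|_o^*\le\Lambda$ at a point $o\in\mathsf M$, and $\|x-o\|_o\le c_1h$, then $\|\mathrm Q(x,\cdot)-\mathrm Q(o,\cdot)\|_{\rm TV}\le1/2$.*

### F.1 Rescaling

The algorithm and the assumptions are affine invariant, so we take $o=0$ and $\mathfrak g(0)=\mathrm I_d$. Set
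$$t=h\sqrt\Lambda,\qquad v=p/\sqrt\Lambda,\qquad\bar U=(U-U(0))/\Lambda,\qquad E(x,v)=\bar U(x)+H_2(x,v).$$
Then $H=\Lambda E+U(0)$ and $hp=tv$. In the variables $(x,v)$, the map $\mathrm R_h^{(k)}$ becomes the same scheme with step $t$ and potential $\bar U$. We denote it by $\Psi_t$, with $\Psi_0=\mathrm{Id}$.

We use Euclidean norms on vectors, and operator norms on matrices and multilinear maps. Call a map *tame* if it is $\mathrm C^{2k+2}$ and if it and its derivatives up to that order are bounded by $C$. By the chain and product rules, tameness is preserved by composition and by multilinear operations of norm at most $C$.

**Lemma 9.** *There is $t_0=t_0(k,K)>0$ such that $(t,x,v)\mapsto\Psi_t(x,v)$ and $\Delta=E\circ\Psi_t-E$ are tame on $\{|t|<t_0,\ |x|<1/8,\ |v|<25\}$. On this set, $\partial_t\Psi_t|_{t=0}$ is the Hamiltonian vector field of $E$, and*
$$|\Delta(t,x,v)-t^{2k+1}\Delta_1(x,v)|\le Ct^{2k+2},\tag{11}$$
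*where $\Delta_1$ is odd and $C$-Lipschitz in $v$.*

*Proof. Step 1: the coefficients.* On $\{|x|<1/2\}$, (F1) gives $\mathrm I_d/4\preceq\mathfrak g\preceq4\mathrm I_d$. By A3, $\mathfrak g$ and $D\mathfrak g$ are tame there. So are $\mathfrak g^{-1}$ and $\mathfrak g^{\pm1/2}$, by Cauchy's formula on a fixed contour around $[1/4,4]$. Next,
$$\langle\nabla\bar U,u\rangle=\Lambda^{-1}\langle\nabla V,u\rangle+\tfrac12\Lambda^{-1}\operatorname{Tr}\big(\mathfrak g^{-1}D\mathfrak g[u]\big).$$
The functional $\Lambda^{-1}\operatorname{Tr}$ has norm $d/\Lambda\le1$. Moreover $|\nabla V|\le\Lambda+2\Lambda_0\le3\Lambda$ on this ball, and A3 bounds the higher derivatives of $V/\Lambda$. Hence $\nabla\bar U$ and $\bar U$ are tame.

*Step 2: the implicit stage.* Write $\mathrm G_t(x,v)=(x+tu,v')$. Then (3) reads
$$v=\frac12\Big[\mathfrak g(x)+\int_0^1\mathfrak g(x+rtu)\,\mathrm dr\Big]u,\qquad v'=v+\frac12\big[\mathfrak g(x+tu)-\mathfrak g(x)\big]u .\tag{12}$$
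The first equation has a unique solution $u$ for every $t$, including $t=0$.

Let $|x|<1/4$, $|v|<30$ and $|t|<10^{-3}$. Pairing the first equation with $u$ gives $|u|^2/8\le|v||u|$. Thus $|u|<240$ and $|x+tu|<1/2$. On this range the right side of the first equation is tame in $(t,x,u)$. Its derivative in $u$ is $\frac12[\mathfrak g(x)+\mathfrak g(x+tu)]\succeq\mathrm I_d/4$. The implicit function theorem and repeated differentiation show that $u$, and then $v'$, are tame in $(t,x,v)$. At $t=0$, we have $u=\mathfrak g(x)^{-1}v$ and $\partial_tv'=\frac12D^3\phi(x)[u,u]$, in agreement with (1).

*Step 3: composition.* The number of stages of $\Psi_t$ and their coefficients depend only on $k$, and each stage moves $(x,v)$ by at most $C|t|$. For small $t_0$, all intermediate states stay in the region of Step 2. This proves tameness and consistency.

By (6) and (F6), $\Psi_t$ has order $2k$. The exact flow preserves $E$, so the derivatives $\partial_t^j\Delta(0,x,v)$ vanish for $j\le2k$. Taylor's formula and tameness give (11), with $\Delta_1=\partial_t^{2k+1}\Delta(0,\cdot)/(2k+1)!$ and $|\nabla_v\Delta_1|\le C$. Finally, $\Psi_{-t}=s\circ\Psi_t\circ s$ and $E\circ s=E$ give $\Delta(-t,x,v)=\Delta(t,x,-v)$. Hence $\Delta_1$ is odd in $v$. ∎

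### F.2 Proof of Proposition 8

Here $t=c_0\Lambda^{-1/(2k+2)}\le c_0$, and we take $c_0<t_0$. For $|x|<1/8$, the rescaled momentum is $v=\mathfrak g(x)^{1/2}\theta$, where $\theta=\xi/\sqrt\Lambda$ and $\xi\sim\mathrm N(0,\mathrm I_d)$. Markov's inequality gives $\mathbb P(|\theta|>10)\le1/100$. Lemma 9 applies whenever $|\theta|<12$.

*Step 1: rejection probability.* Let $\Pi$ be the projection onto the centered ball of radius $10$. The function
$$\xi\mapsto\Delta_1\big(x,\mathfrak g(x)^{1/2}\Pi(\xi/\sqrt\Lambda)\big)$$
is odd and $C/\sqrt\Lambda$-Lipschitz. It has mean zero, so by (F3) its absolute value has mean at most $C/\sqrt\Lambda$. The energy error of the proposal is $\Lambda\Delta$, and $1-(1\wedge e^{-a})\le|a|$. By (11), the rejection probability from $x$ is at most
$$\tfrac1{100}+C\sqrt\Lambda\,t^{2k+1}+C\Lambda t^{2k+2}\le\tfrac1{100}+Cc_0 .$$
This is at most $1/10$ for small $c_0$.

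*Step 2: overlap of proposals.* Let $Y(t,x,\theta)$ be the position component of $\Psi_t(x,\mathfrak g(x)^{1/2}\theta)$. It is tame for $|\theta|<12$, with $Y(0,x,\theta)=x$ and $\partial_tY(0,x,\theta)=\mathfrak g(x)^{-1/2}\theta$. Therefore
$$B:=t^{-1}\partial_\theta Y=\int_0^1\partial_t\partial_\theta Y(rt,x,\theta)\,\mathrm dr$$
satisfies $\|B-\mathfrak g(x)^{-1/2}\|\le Ct$ and $\|\partial_\theta B\|\le C$. For small $c_0$, it follows that $\|B^{-1}\|\le4$.

Let $\chi:\mathbb R^d\to[0,1]$ be smooth, equal to $1$ for $|\theta|\le10$ and to $0$ for $|\theta|\ge11$, with $|\nabla\chi|\le2$. For a unit vector $e$, define
$$z=\chi(\theta)\,B^{-1}\partial_xY[e],$$
regarded as a compactly supported vector field in $\xi$. Then $|z|\le C$ and $\|D_\xi z\|\le C/\sqrt\Lambda$. By (F3),
$$\mathbb E[(\mathcal Dz)^2]\le C+Cd/\Lambda\le C .$$

Let $f:\mathbb R^d\to[0,1]$ be smooth. Since $\partial_\xi Y=hB$, (F3) gives
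$$\partial_x\mathbb E[\chi f(Y)][e]=\mathbb E\big[\chi\,\langle\nabla f(Y),\partial_xY[e]\rangle\big]=h^{-1}\mathbb E\langle z,\nabla_\xi(f\circ Y)\rangle=h^{-1}\mathbb E[f(Y)\,\mathcal Dz].$$
The absolute value of the last term is at most $C/h$. We integrate from $0$ to $x$ and use $0\le\mathbb E[(1-\chi)f(Y)]\le1/100$. Taking the supremum over $f$, the proposal laws from $0$ and from $x$ are at total variation distance at most $C|x|/h+1/100$. This is at most $1/10$ when $|x|\le c_1h$ with $c_1$ small.

*Conclusion.* By Step 1, each of the two transition laws is within $1/10$ of its proposal law. With Step 2, their distance is at most $3/10$. ∎

### F.3 End of the proof

(a) Proposition 8 applies at every $o\in\mathsf M$. Lemma 7, with $\mathsf M'=\mathsf M$, $\sigma=0$, $\kappa=1/2$ and $r=c_1h$, gives $\Phi_0^2\ge h^2/(C\alpha\nu)$. Since $h^{-2}=c_0^{-2}\Lambda^{1+1/(k+1)}$, the claim follows from (F5).

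(b) Let $\sigma=\varepsilon/(2\omega)\le1/4$. A convex function on a bounded open convex set is bounded below, so we may assume $\inf V=0$. Consider the convex set
$$\mathsf M'=\{V\le2d+2\log(1/\sigma)\}.$$
For any $z\in\mathsf M$, convexity gives
$$\int_{\mathsf M}e^{-V(x)/2}\,\mathrm dx\le e^{V(z)/2}\int_{\mathsf M}e^{-V((x+z)/2)}\,\mathrm dx\le2^de^{V(z)/2}\int_{\mathsf M}e^{-V}\,\mathrm dx .$$
Taking the infimum over $z$ yields $\int e^{V/2}\mathrm d\pi\le2^d$. By Markov's inequality, $\pi(\mathsf M')\ge1-\sigma$.

Next, let $x\in\mathsf M$ and $\|u\|_x=1$. By (F1), A3 and Taylor's formula,
$$0\le V(x-u/2)\le V(x)-\tfrac12\langle\nabla V(x),u\rangle+\tfrac12\Lambda_0 .$$
Hence $\|\nabla V(x)\|_x^*\le2V(x)+\Lambda_0\le\Lambda$ on $\mathsf M'$. Proposition 8 therefore applies at every $o\in\mathsf M'$, and Lemma 7 gives $\Phi_\sigma^2\ge h^2/(C\alpha\nu)$. By (F5),
$$\|\mu\bar{\mathrm Q}^n-\pi\|_{\rm TV}\le\frac\varepsilon2+\omega\exp\Big(-\frac{nh^2}{C\alpha\nu}\Big),$$
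which is at most $\varepsilon$ for the stated values of $n$. ∎
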